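# An accelerated SQP type method for convex programming with known curvature bounds and its near-optimal deterministic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex programs with inequality constraints, Lipschitz continuous Hessians and a Karush–Kuhn–Tucker (KKT) pair. An oracle call returns all function values and gradients and one Hessian of the Lagrangian. We assume that a Lipschitz constant for each Hessian is known, as is a bound on each constraint Hessian at the starting point. In this setting the regularized SQP method of Marques Alves, Monteiro and Svaiter reaches KKT residual $\bar\rho$ in $\mathcal O(\bar\rho^{-1})$ iterations, and recent optimal methods for monotone inclusions give the exponent $2/5$. We present an SQP type method that needs $\tilde{\mathcal O}(\bar\rho^{-8/27})$ calls, with no explicit dependence on the numbers of variables and constraints. For quadratic constraints it needs $\tilde{\mathcal O}(\bar\rho^{-2/7})$ calls, and the size of the constraint Hessians enters, apart from logarithms, only a term of order $\bar\rho^{-1/4}$. We prove that no deterministic method with this oracle can improve these exponents when the numbers of variables and constraints are allowed to grow.

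2000 Mathematics Subject Classification: 90C25, 90C55, 90C60.

Key words: convex programming, SQP, oracle complexity, acceleration, Bregman distance, central path, lower bounds.

## 1 Introduction

This paper concerns the number of derivative evaluations needed to solve

$$\min\ f_0(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$

where $g=(f_1,\dots,f_m)$ and each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L_i$-Lipschitz Hessian. Let $\mathcal L(x,y)=f_0(x)+\langle y,g(x)\rangle$. Sequential quadratic programming (SQP) methods access (1) through the *Lagrangian oracle*. At a pair $(x,y)$, this oracle returns the values and gradients of $f_0,\dots,f_m$ at $x$ and the single matrix $\nabla^2_{xx}\mathcal L(x,y)$.

Let $z_0=(x_0,y_0)$, with $y_0\ge0$, be at distance $d_0<\infty$ from the set of KKT pairs. Put $L_g=(L_1,\dots,L_m)$, and let $\theta\in\mathbb R^m$ satisfy $\theta_i\ge\|\nabla^2f_i(x_0)\|$. For a tolerance $\bar\rho>0$ and a length $d$, define

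$$Q_0=\frac{(L_0+\langle L_g,y_0\rangle)d^2}{\bar\rho},\quad Q_1=\frac{(\|\theta\|+\|L_g\|d)d^2}{\bar\rho},\quad Q_2=\frac{\|L_g\|d^3}{\bar\rho},\quad Q=Q_0+Q_1. \tag{2}$$

In this introduction $d=d_0$.

Marques Alves, Monteiro and Svaiter [11, Theorem 5.9 and Corollary 5.10] proved that their re-SQP method finds a pair with KKT residual at most $\bar\rho$ in $\mathcal O(Q)$ iterations. For a weaker ergodic criterion they obtained the exponent $2/3$. Their method uses the constants $L_i$ and computes the norms $\|\nabla^2f_i(x)\|$ at every iterate. A related second-order method of multipliers appears in [12], and an interior-point method with exponent $2/3$ in [8].

The analysis of [11] treats the KKT system as a monotone inclusion, and the complexity of such inclusions has since been determined. After the exponent $4/7$ for saddle-point problems [5], the exponent $2/5$ was reached in [9, 18, 19]. It is optimal for monotone problems [9, 18] and for convex–concave saddle-point problems [10]. Applied to (1) on a ball of radius $\mathcal O(d_0)$, these methods give a bound of order $Q^{2/5}$. To our knowledge this is the best available exponent for the Lagrangian oracle that carries no factor depending on $m$. Methods that use every constraint Hessian separately, such as the re-SQCQP method of [11] and the fully composite methods of [7], rely on a stronger oracle.

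We show that (1) is easier than a general saddle-point problem. If the numbers $L_i$ and $\theta_i$ are known, residual $\bar\rho$ can be reached with

$$\tilde{\mathcal O}\Big(1+Q_0^{2/7}+Q_1^{1/4}+(Q_1^3Q_2)^{2/27}\Big)\ \le\ \tilde{\mathcal O}\big(1+Q^{8/27}\big) \tag{3}$$

oracle calls and subproblems (Theorem 5.4 and Corollary 5.5). Here $\tilde{\mathcal O}$ hides a fixed power of $\log(2+Q)$. Each subproblem is either a convex quadratic program (QP) or an unconstrained cubic-regularized Newton step. The terms in $Q_0$, $Q_1$ and $Q_2$ are all necessary for deterministic methods whenever $\|L_g\|d\le\|\theta\|$ (Theorem 6.1). Thus $8/27$ is the optimal deterministic exponent in terms of $Q$. The lower bound also shows that the dependence on the size of the constraint Hessians, which distinguishes re-SQP from re-SQCQP in [11], cannot be avoided by such methods.

The method rests on a dichotomy. Near the central path, each constraint has either a large slack or a multiplier that is not too small. In the first case its penalty can be smoothed on the scale of the slack. The constraints of the second kind have small total curvature across the set of near-optimal points. We use contracted copies of their weighted sum, at several scales, as the Bregman regularizer of an accelerated proximal method.

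Several ingredients come from earlier work:

- The acceleration is that of Monteiro and Svaiter [13], with the momentum damping of [3].
- Bregman versions of it and contracted lower models appear in [6, 7].
- Accelerating on balls where a smoothed Hessian is stable comes from [4], which builds on [2].
- Our penalties are polygonal relatives of the exponential penalty [16], and our centrality condition is a version of the wide neighborhood of interior-point methods [17].
- The lower bounds use resisting oracles and chain functions [14, 1].

The results have some limits. Subproblems are solved exactly, and the absolute constants are large. The bounds $\theta_i$ are used individually, so knowing $\|\theta\|$ alone does not suffice for our method. As in [11], curvature is measured by $\|\theta\|$, which can exceed the Lipschitz constant used in [9, 18, 19]. The lower bounds need $n$ and $m$ to grow polynomially with the number of calls, and they do not cover randomized methods.

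**Organization of the paper.** Section 2 introduces regularized optimality systems and their SQP steps. Section 3 analyzes an accelerated framework for a normalized penalty problem. Section 4 supplies the search procedure that the framework calls. Section 5 applies the framework to (1) and proves (3). Section 6 proves the lower bounds.

## 2 Regularized optimality systems and SQP steps

This section fixes the assumptions and collects the identities used later.

**Notation.** Norms are Euclidean or spectral, $\|h\|_B=\langle h,Bh\rangle^{1/2}$, and $[t]_+$ is the positive part. Constants in $\mathcal O(\cdot)$ are absolute. We write $D_\varphi(x',x)=\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle$. For convex $\varphi$,

$$D_\varphi(x+a(x'-x),x)\le a\,D_\varphi(x',x)\qquad\forall a\in[0,1]. \tag{4}$$

### 2.1 Assumptions and the termination criterion

We assume the following about (1).

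O.1) Each $f_i$ is convex and twice differentiable, with $L_i$-Lipschitz Hessian.

O.2) A KKT pair exists.

O.3) The numbers $L_0,\dots,L_m$ and $\theta_i\ge\|\nabla^2f_i(x_0)\|$, $i=1,\dots,m$, are known.

The map $F(x,y)=(\nabla_x\mathcal L(x,y),-g(x))$ is monotone on $\mathbb R^n\times\mathbb R^m_+$. For $y\ge0$, the number $\ell(y)=L_0+\langle L_g,y\rangle$ is a Lipschitz constant of $\nabla^2_{xx}\mathcal L(\cdot,y)$.

**Definition 2.1.** A pair $z=(x,y)$ with $y\ge0$ is a *$\bar\rho$-KKT pair* if there is $s\ge0$ with $\langle y,s\rangle=0$ and $\|F(z)-(0,s)\|\le\bar\rho$.

This is the $(\bar\rho,0)$-saddle point of [11], the strongest criterion considered there. Every $(\bar\rho,\bar\varepsilon)$-saddle point in the sense of [11] satisfies $\|[g(x)]_+\|\le\bar\rho$, whatever $\bar\varepsilon$ is.

### 2.2 Complementarity curves and their penalty functions

A *complementarity curve* is a polygonal line of points $(s,y)\in\mathbb R^2_+$ along which $s$ is nonincreasing and $y$ is nondecreasing. It has finitely many pieces, begins with an infinite ray on which $y$ is constant, and ends with one on which $s$ is constant. The *standard* curve is the boundary of $\mathbb R^2_+$.

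Given $\mu>0$ and such curves $\mathcal C_1,\dots,\mathcal C_m$, consider the system

$$\mathcal R_\mu(z,s):=F(z)+\mu(z-z_0)-(0,s)=0,\qquad (s_i,y_i)\in\mathcal C_i\quad\forall i. \tag{5}$$

Define $P_i$, up to a constant, by $P_i'(\mu y-s)=y$ for $(s,y)\in\mathcal C_i$. It is convex and piecewise quadratic, with $P_i'\ge0$ and $P_i''\le1/\mu$. Put

$$P(t)=\sum_iP_i(t_i),\qquad f=f_0+\frac\mu2\|\cdot-x_0\|^2,\qquad c=g+\mu y_0,$$

$$\mathcal M(x,y)=f(x)+\langle y,c(x)\rangle,\qquad \Phi(x)=f(x)+P(c(x)).$$

System (5) has a unique solution. Its part $z^*=(x^*,y^*)$ is given by $x^*=\arg\min\Phi$ and $y^*=\nabla P(c(x^*))$. Let $\Phi^*=\Phi(x^*)$. For the standard curves we write $z_\mu$ instead of $z^*$. Comparing $z_\mu$ with a nearest KKT pair and using monotonicity gives $\|z_\mu-z_0\|\le d_0$.

For $y=\nabla P(t')$, let $\Delta(t,y)=D_P(t,t')$. This does not depend on the choice of $t'$, and

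$$\frac\mu2\|\nabla P(t)-y\|^2\le\Delta(t,y)\le\frac1{2\mu}\|t-t'\|^2. \tag{6}$$

For such $y$ and any $x,x'$, expanding the definitions gives

$$\begin{aligned}\Phi(x')={}&\Phi(x)-\Delta(c(x),y)+\langle\nabla_x\mathcal M(x,y),x'-x\rangle\\&+D_f(x',x)+\sum_iy_iD_{c_i}(x',x)+\Delta(c(x'),y).\end{aligned} \tag{7}$$

The terms on the second line are nonnegative. Taking $(x,y)=z^*$ yields

$$\Phi(x')-\Phi^*\ge\frac\mu2\big\|\big(x',\nabla P(c(x'))\big)-z^*\big\|^2. \tag{8}$$

The *SQP step* from $z=(x,y)$, where $y\ge0$, computes

$$h=\arg\min_{h}\ \langle\nabla f(x),h\rangle+\tfrac12\langle h,\nabla^2_{xx}\mathcal M(x,y)h\rangle+P\big(c(x)+\nabla c(x)^Th\big) \tag{9}$$

and sets

$$x'=x+h,\qquad t'=c(x)+\nabla c(x)^Th,\qquad y'=\nabla P(t'),\qquad s'=\mu y'-t'.$$

With one auxiliary variable for each piece of each $P_i$, problem (9) is a convex QP.

**Lemma 2.2.** *Let $e=\|z-z^*\|$. Suppose that $\|\nabla^2f_i\|\le w_i$, $i=1,\dots,m$, on the ball of radius $e$ about $x^*$. If $M\ge\ell(y)+\|w\|$ and $Me\le\mu$, then the SQP step from $z$ satisfies $\|z'-z^*\|\le e$ and $\|\mathcal R_\mu(z',s')\|\le4Me^2$.*

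*Proof.* Let $\mathcal A$ be the linearization of $F$ at $z$, which is monotone. The pair $(z',s')$ solves (5) with $\mathcal A$ in place of $F$. If $z''=z+(h,\delta)$ is within $e$ of $z^*$, Taylor's formula gives

$$\|F(z'')-\mathcal A(z'')\|\le\tfrac12\ell(y)\|h\|^2+\|w\|\|\delta\|\|h\|+\tfrac12\|w\|\|h\|^2\le M\|z''-z\|^2.$$

By monotonicity, $\mu\|z'-z^*\|\le\|F(z^*)-\mathcal A(z^*)\|\le Me^2\le\mu e$. Hence $\|z'-z\|\le2e$. The second claim follows because $\mathcal R_\mu(z',s')=F(z')-\mathcal A(z')$. □

## 3 The accelerated Bregman proximal framework

This section shows how to reduce the optimality gap of a normalized function $\Phi=f+P\circ c$ from $1$ to $1/4$.

### 3.1 The normalized problem

We use the notation of Subsection 2.2 with $\mu=1$. The data are positive vectors $w,b,\tau$, scalars $\Theta\ge1$, $\Lambda\ge0$ and $\xi\in[0,1]$, an integer $J\ge2$, and an *anchor* $(\hat x,\hat y)$ with $\hat y$ in the range of $\nabla P$. We put $\zeta=2^{-15}J^{-1/2}$ and assume the following.

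C.1) The function $f$ is $1$-strongly convex and the $c_i$ are convex. Their Hessians have Lipschitz constants $L_0$ and $L_i\le\xi w_i$. Also $\|w\|\le\Theta$, and $\|\nabla^2c_i(x)\|\le w_i$ when $\|x-x^*\|\le4$.

C.2) Between breakpoints, $P_i''\le\min\{1,(P_i'+b_i)/\tau_i\}$. Also $\langle b,w\rangle\le1$ and $\tau_i\ge\zeta w_i/\Theta$.

C.3) If $\Phi(x)\le\Phi^*+4$, then $\displaystyle\sum_i\frac{\zeta^2w_i^2}{\Theta^2\tau_i}D_{c_i}(x,\hat x)\le1$.

C.4) We have $\ell(y^*)\le\Lambda$. The numbers $\Theta$, $\Lambda$, $\ell(\hat y)$, $\|\hat x-x^*\|$, $\|\nabla_x\mathcal M(\hat x,\hat y)\|$ and $\Delta(c(\hat x),\hat y)$ are at most $2^J$.

Let $C_1\ge32$ be a large absolute constant, and let $N$ be the least power of two with

$$N\ge C_1J\big(1+\Lambda^{2/7}+\Theta^{1/4}+(\xi\Theta^4)^{2/27}\big). \tag{10}$$

Set

$$\eta=\frac1{40},\quad r=N^{-3/2},\quad\gamma=\frac{N^2}2,\quad\beta=\frac{\zeta^2\eta^2N^3}{\Theta^2},\quad\nu=\frac1{512\log_2N},\quad\lambda=\frac{160}{\nu\beta\eta^2N^5}.$$

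Let $\underline\sigma$ be the largest number $2^{-j}\le1$ with $40\underline\sigma\xi\Theta\le\eta^2\zeta N^3$. The set of *scales* is $\Sigma=\{1,\frac12,\dots,\underline\sigma\}$.

**Lemma 3.1.** *If $C_1$ is large enough, then:*

*(a) $2\Lambda N^{-7/2}+30\xi\Theta N^{-27/8}\le\eta$;*

*(b) $\max\{\lambda,1/N\}\le\underline\sigma^2$;*

*(c) $\lambda^2\xi N^3\le\sqrt N/4$.*

*Proof.* Put $A=C_1J$. By (10),

$$\Lambda\le(N/A)^{7/2},\qquad\Theta\le(N/A)^4,\qquad(\xi\Theta)^4\le\xi\Theta^4\le(N/A)^{27/2}.$$

This gives (a). In the rest of the proof, constants do not depend on $C_1$. By C.4, $\log N=\mathcal O(A)$, so $\lambda=\mathcal O(A^2\Theta^2N^{-8})$. Hence $\lambda=\mathcal O(A^{-6})$ and $\lambda^2\xi N^3=\mathcal O(A^{-9}\sqrt N)$. This proves (c), and also (b) when $\underline\sigma=1$.

If $\underline\sigma<1$, its maximality gives $\underline\sigma^{-2}=\mathcal O(A\xi^2\Theta^2N^{-6})$. Therefore $\underline\sigma^{-2}=\mathcal O(A^{-5}N^{3/4})$ and $\lambda\underline\sigma^{-2}=\mathcal O(A^3\xi^2\Theta^4N^{-14})=\mathcal O(A^{-10})$. □

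We collect the constraints whose penalties are only slightly smoothed:

$$\mathcal I=\{i:\eta^2N^3\tau_i<w_i\},\qquad G(x)=\beta\sum_{i\in\mathcal I}w_iD_{c_i}(x,\hat x).$$

The function $G$ is convex and nonnegative, and its Hessian is $\xi N^3$-Lipschitz. By C.3,

$$\Phi(x)\le\Phi^*+4\ \Longrightarrow\ G(x)\le1. \tag{11}$$

The value, gradient and Hessian of $G$ cost $\mathcal O(1)$ oracle calls, since the Hessian is a difference of two Lagrangian Hessians.

**Definition 3.2.** Given $\bar x$, a matrix $B\succeq I$ and $\Gamma\ge\gamma$, let

$$\varrho_\Gamma(x,y)=\nabla_x\mathcal M(x,y)+\Gamma B(x-\bar x).$$

A pair $(x,y)$, with $y$ in the range of $\nabla P$, is *$\Gamma$-accurate* if

$$\frac1{2\Gamma}\|\varrho_\Gamma(x,y)\|_{B^{-1}}^2+\Delta(c(x),y)\le\frac{\Gamma r^2}{50}. \tag{12}$$

The pair $(\bar x,B)$ is *admissible* if:

(a) $\|\bar x-x^*\|\le3$ and $I\preceq B\preceq N^3I$;

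(b) some $\tilde u$ satisfies $\Phi(\tilde u)\le\Phi^*+4$ and $\|\tilde u-\bar x\|_B\le3N^{-7/8}$;

(c) whenever $\|x-\bar x\|\le5r$ and $\|h\|_B=1$, the numbers $q_i=\langle h,\nabla^2c_i(x)h\rangle$ satisfy

$$\sum_{i:\ q_i>\eta^2N^3\tau_i}q_i^2\le\eta^2N^5.$$

The next result is proved in Section 4.

**Proposition 3.3.** *The search procedure of Section 4 makes $\mathcal O(J^2)$ SQP steps and returns $\Gamma\ge\gamma$ and $(x,y)$ such that $\Gamma=\gamma$ or $\|x-\bar x\|_B>r$. If $(\bar x,B)$ is admissible, then $(x,y)$ is $\Gamma$-accurate.*

### 3.2 The framework and its analysis

A *$\delta$-minimizer* of a function is a point where its gradient has norm at most $\delta$. We compute such points by Proposition A.1. Let $\delta_0=1/(1000N)$.

**Accelerated Bregman proximal (ABP) framework:**

(0) Let $u$ be given. Set $v=u$, $k=0$ and $\omega_\sigma=0$ for $\sigma\in\Sigma$. Throughout, $\psi=\frac12\|\cdot\|^2+\sum_{\sigma\in\Sigma}\omega_\sigma$.

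(1) For each $\sigma\in\Sigma$ such that $\sigma N$ divides $k$:

- (1.a) compute a $(\sigma/2)$-minimizer $x_\sigma$ of $\sigma^2G+\frac12\|\cdot-u\|^2$;
- (1.b) put $\psi^-=\psi-\omega_\sigma$, redefine
$$\omega_\sigma(\cdot)=\frac{\nu\sigma^3}{\lambda}D_G\Big(x_\sigma+\frac\lambda\sigma(\cdot-x_\sigma),\,x_\sigma\Big),$$
and replace $v$ by a $\delta_0$-minimizer of $D_{\psi^-}(\cdot,v)+\omega_\sigma$.

(2) Set $\bar x=u+(v-u)/N$ and $B=\nabla^2\psi(v)$. Obtain $\Gamma$ and $(x,y)$ from the search procedure.

(3) Put $p=\nabla_x\mathcal M(x,y)$ and $\displaystyle\alpha=\frac\gamma\Gamma\cdot\frac r{\max\{r,\|x-\bar x\|_B\}}$. Replace $u$ by $u+\alpha(x-u)$, and $v$ by a $\delta_0$-minimizer of $D_\psi(\cdot,v)+(\alpha/N)\langle p,\cdot-v\rangle$.

(4) Increase $k$ by one. If $k<16N$, go to step 1. Otherwise output the iterate $u$ with the least value of $\Phi$ seen so far.

**end**

Two facts about the regularizer are used repeatedly. First,

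$$\nabla^2\omega_\sigma(v)=\frac{160\,\sigma}{\eta^2N^5}\sum_{i\in\mathcal I}w_i\nabla^2c_i(x'_\sigma),\qquad x'_\sigma=x_\sigma+\frac\lambda\sigma(v-x_\sigma). \tag{13}$$

Second, each $\nabla^2\omega_\sigma$ is $\nu\lambda^2\xi N^3$-Lipschitz, and $|\Sigma|\le\log_2N$. By Lemma 3.1(c), $\nabla^2\psi$ is therefore $(\sqrt N/4)$-Lipschitz.

We measure progress by

$$V=\Phi(u)-\Phi^*+D_\psi(x^*,v).$$

As long as $V\le3$, inequality (8) gives $\|u-x^*\|^2+\|v-x^*\|^2\le6$. Then $u$ and $v$ are within $3$ of $x^*$, $\|u-v\|\le4$, and step 3 moves $u$ by at most $5/N$. By (11), the exact minimizer in step 1.a is within $\sqrt2\sigma$ of $u$. Hence, when $x_\sigma$ is computed,

$$\|x_\sigma-u\|\le2\sigma,\qquad\|\nabla G(x_\sigma)\|\le3/\sigma. \tag{14}$$

**Lemma 3.4.** *If $V\le3$ has held up to an execution of step 2, then the pair $(\bar x,B)$ defined there is admissible.*

*Proof.* (a) The bound on $\bar x$ is clear. Since $\lambda/\sigma\le\sigma\le1$, the point $x'_\sigma$ lies between $x_\sigma$ and $v$, so it is within $5$ of $x^*$. Thus $\|\nabla^2c_i(x_\sigma')\|\le2w_i$ and $\|\nabla^2\omega_\sigma(v)\|\le2\nu\lambda\sigma\beta\Theta^2\le2\nu\sigma N^3$. Summing over $\sigma$ gives $B\preceq N^3I$.

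(b) Take $\tilde u=u+(x^*-u)/N$. By convexity, $\Phi(\tilde u)\le\Phi^*+3$. From (4) with $a=N^{-1/4}$ and Taylor's formula,

$$3\ge D_\psi(x^*,v)\ge\frac a2\|x^*-v\|_B^2-\frac{a^2}6\cdot\frac{\sqrt N}4\cdot27.$$

Hence $\|x^*-v\|_B\le3N^{1/8}$. It remains to note that $\tilde u-\bar x=(x^*-v)/N$.

(c) Let $\|x-\bar x\|\le5r$. Then $\|x-u\|\le5/N\le5\sigma$ for every scale $\sigma$. The point $x_\sigma$ was computed fewer than $\sigma N$ iterations ago, so (14) gives $\|u-x_\sigma\|\le7\sigma$. Also $\|x'_\sigma-x_\sigma\|\le8\lambda/\sigma\le8\sigma$. Altogether,

$$\|x-x'_\sigma\|\le20\sigma\qquad\forall\sigma\in\Sigma. \tag{15}$$

Let $\|h\|_B=1$, so that $\|h\|\le1$, and put $\bar q_i=q_i/\|h\|^2\in[q_i,w_i]$. Suppose that $q_i>\eta^2N^3\tau_i$. Then $i\in\mathcal I$. By C.2 and the choice of $\underline\sigma$, we also have $\bar q_i\ge40\underline\sigma\xi w_i$.

Let $\sigma$ be the largest scale with $40\sigma\xi w_i\le\bar q_i$. Then $\sigma\ge\bar q_i/(80w_i)$. By (15) and $L_i\le\xi w_i$, we have $\langle h,\nabla^2c_i(x'_\sigma)h\rangle\ge q_i/2$. The term of (13) with indices $(\sigma,i)$ therefore contributes at least

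$$\frac{160}{\eta^2N^5}\cdot\frac{\bar q_i}{80}\cdot\frac{q_i}2\ge\frac{q_i^2}{\eta^2N^5}$$

to $\langle h,Bh\rangle=1$. All other terms are nonnegative, so summing over these $i$ proves (c). □

**Theorem 3.5.** *Assume C.1–C.4. If the input of the ABP framework satisfies $\Phi(u)\le\Phi^*+1$, then its output satisfies $\Phi(u)\le\Phi^*+1/4$. The framework needs $\mathcal O(NJ^2)$ oracle calls and subproblems.*

*Proof.* Initially $V\le2$, by (8). We show that the increases of $V$ add up to less than $1$. By induction over the steps, this gives $V\le3$ throughout, which we may therefore use below.

*Inexact minimization.* Each new point $v$ is a $\delta_0$-minimizer of a function $\chi$ that differs from the updated $\psi$ by an affine function. If $\chi(x^*)-\min\chi\le3$, strong convexity gives $\|x^*-v\|\le\sqrt6+\delta_0\le3$. Hence

$$D_\psi(x^*,v)\le\chi(x^*)-\min\chi+3\delta_0. \tag{16}$$

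Step 1.b is executed $16/\sigma$ times at scale $\sigma$, so at most $32\sqrt N$ times in all. Including step 3, the terms $3\delta_0$ add up to at most $0.15$.

*Step 1.b.* Here $\min\chi\ge0$, and $D_{\psi^-}(x^*,v)$ is at most the previous value of $D_\psi(x^*,v)$. By (4), (11) and (14), the new regularizer satisfies

$$\omega_\sigma(x^*)\le\nu\sigma^2D_G(x^*,x_\sigma)\le\nu\sigma^2(1+15/\sigma)\le16\nu\sigma.$$

These terms add up to at most $256\nu|\Sigma|\le1/2$.

*Step 3.* By Lemma 3.4 and Proposition 3.3, the pair $(x,y)$ is $\Gamma$-accurate. In particular $\|\varrho_\Gamma(x,y)\|_{B^{-1}}\le\Gamma r/5$, and so

$$\pi:=\frac\alpha N\|p\|_{B^{-1}}\le\frac{6\gamma r}{5N}\le N^{-1/2}.$$

If $e=\|v'-v\|_B\le4N^{-1/2}$, Taylor's formula gives $D_\psi(v',v)\ge e^2/3$, and hence $\chi(v')\ge e^2/3-\pi e$. This is positive when $e=4N^{-1/2}$, whereas $\chi(v)=0$. By convexity, the minimizer of $\chi$ is within $4N^{-1/2}$ of $v$, and $\min\chi\ge-\pi^2$. Since $\alpha/N^2\le1/(2\Gamma)$,

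$$\chi(x^*)-\min\chi\le D_\psi(x^*,v)+\frac\alpha N\langle p,x^*-v\rangle+\frac\alpha{2\Gamma}\|p\|_{B^{-1}}^2.$$

Apply (7) at $x'=u$ and at $x'=x^*$, with weights $1-1/N$ and $1/N$. This gives

$$\Phi(x)\le\Phi(u)-\frac{\Phi(u)-\Phi^*}N+\langle p,x-\bar x\rangle+\frac1N\langle p,v-x^*\rangle+\Delta(c(x),y).$$

We also have the identity

$$\langle p,x-\bar x\rangle+\frac1{2\Gamma}\|p\|^2_{B^{-1}}=\frac1{2\Gamma}\|\varrho_\Gamma(x,y)\|^2_{B^{-1}}-\frac\Gamma2\|x-\bar x\|_B^2.$$

Combine the last three displays with the convexity of $\Phi$, (12) and (16). The new value $V'$ satisfies

$$V'\le V-\frac\alpha N(\Phi(u)-\Phi^*)-\frac{\alpha\Gamma}2\|x-\bar x\|_B^2+\frac1{100N}+3\delta_0. \tag{17}$$

The total increase of $V$ is thus at most $0.15+0.5+0.16<1$. The same running bound shows that $\chi(x^*)-\min\chi\le3$ each time (16) is used.

*Progress.* Suppose that $\Phi(u)-\Phi^*>1/4$ at every iteration. If $\|x-\bar x\|_B>r$, the second subtracted term in (17) is at least $\gamma r^2/2=1/(4N)$. Otherwise $\Gamma=\gamma$ and $\alpha=1$, so the first is at least $1/(4N)$. After $16N$ iterations we would have $V\le3-4<0$, which is impossible.

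*Cost.* We use Proposition A.1 with the following bounds on the distance to the minimizer.

- In step 1.a the distance from $u$ is at most $2\sigma$, and the cost is $\mathcal O(\sigma NJ)$ evaluations of $G$.
- In step 1.b we have $\frac12\|\cdot-v\|^2\le\chi$ and $\min\chi\le\chi(x^*)\le3$. The distance from $v$ is at most $3$, and the cost is $\mathcal O(N^{1/6}J)$ evaluations of $\psi$.
- In step 3 the distance from $v$ is at most $4N^{-1/2}$, and the cost is $\mathcal O(J)$ evaluations of $\psi$.

An evaluation of $\psi$ takes $\mathcal O(J)$ oracle calls. Multiplying by the numbers of executions and adding the cost of step 2 gives $\mathcal O(NJ^2)$. □

## 4 Search procedure for the parameter Γ

This section proves Proposition 3.3. Throughout, $(\bar x,B)$ is admissible and all multipliers lie in the range of $\nabla P$.

### 4.1 Proximal SQP steps

A *$\Gamma$-step* is the SQP step (9) with $f$ replaced by $f+\frac\Gamma2\|\cdot-\bar x\|_B^2$. For a pair $(x,y)$, write

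$$W=\nabla^2_{xx}\mathcal M(x,y)+\Gamma B,\qquad\varrho=\varrho_\Gamma(x,y),\qquad E=\tfrac12\|\varrho\|_{W^{-1}}^2+\Delta(c(x),y).$$

Primes denote the same quantities after a $\Gamma$-step. Note that $E$ is at most the left side of (12).

**Lemma 4.1.** *Every $\Gamma$-step satisfies*

$$\tfrac12\|h\|_W^2+\Delta(t',y)\le E,\qquad\varrho'=\int_0^1\big[\nabla^2_{xx}\mathcal M(x+ah,y')-\nabla^2_{xx}\mathcal M(x,y)\big]h\,da. \tag{18}$$

*If $\sum_i\|\nabla^2c_i\|^2\le\Theta_1^2$ on the segment $[x,x']$, then*

$$\|\varrho'\|\le\ell(y)E/\Gamma+2\Theta_1E/\sqrt\Gamma. \tag{19}$$

*Proof.* The optimality condition of the step is $\varrho+Wh+\nabla c(x)(y'-y)=0$. This gives the formula for $\varrho'$. Take the inner product of the condition with $h$, and use

$$\langle y'-y,t'-c(x)\rangle=\Delta(t',y)+\Delta(c(x),y')-\Delta(c(x),y).$$

We obtain $\|h\|_W^2+\Delta(t',y)\le\Delta(c(x),y)-\langle\varrho,h\rangle$, which implies the first part of (18).

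In particular $\|h\|^2\le2E/\Gamma$ and, by (6), $\|y'-y\|^2\le2E$. Now (19) follows from $\|\varrho'\|\le\frac12\ell(y)\|h\|^2+\Theta_1\|y'-y\|\|h\|$. □

The next lemma says that multipliers which are close in the sense of $\Delta$ give comparable Hessians.

**Lemma 4.2.** *Let $\|x-\bar x\|\le5r$, $A_i=\nabla^2c_i(x)$ and $\delta=\nabla P(t)-y$. Then*

$$\sum_i|\delta_i|A_i\preceq\eta\sum_iy_iA_i+2\eta\big(\gamma+\Delta(t,y)/r^2\big)B.$$

*Proof.* Write $y=\nabla P(t^0)$ and $Y_i=y_i+b_i$, and let $\Delta_i$ be the $i$-th summand of $\Delta=\Delta(t,y)$. By C.2, $P_i''\le(Y_i+|\delta_i|)/\tau_i$ between $t_i^0$ and $t_i$. Therefore $\delta_i^2\le2\Delta_i(Y_i+|\delta_i|)/\tau_i$, and

$$|\delta_i|\le2\Delta_i/\tau_i+\sqrt{2\Delta_iY_i/\tau_i}\le\eta Y_i+\Delta_i/(\eta\tau_i).$$

Let $\|h\|_B=1$ and $q_i=\langle h,A_ih\rangle$. Use the last bound for the indices with $q_i\le\eta^2\tau_i/r^2$. For the other indices, use the Cauchy–Schwarz inequality, (6) and Definition 3.2(c). Since $N^5=2\gamma/r^2$,

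$$\sum_i|\delta_i|q_i\le\eta\sum_iY_iq_i+\eta\Delta/r^2+2\eta\sqrt{\gamma\Delta}/r.$$

Finally, $\sum_ib_iq_i\le\langle b,w\rangle\le\gamma$ and $2\sqrt{\gamma\Delta}/r\le\gamma+\Delta/r^2$. □

**Lemma 4.3.** *If $\|x-\bar x\|\le5r$, $E\le2\Gamma r^2$ and $\ell(y')r\le\eta\Gamma$, then $E'\le E/4$.*

*Proof.* By (18), $\|h\|_B\le2r$ and $\Delta(t',y)\le2\Gamma r^2$. Lemma 4.2 gives $\sum_i|y_i'-y_i|A_i\preceq6\eta W$. Also $\ell(y')\|h\|\le2\eta\Gamma$. For each $a\in[0,1]$, the bracket in (18) thus lies between $-8\eta W$ and $8\eta W$. Hence $W'\succeq(1-8\eta)W$ and

$$\tfrac12\|\varrho'\|^2_{W'^{-1}}\le\frac{64\eta^2}{1-8\eta}E=\frac E{20}.$$

Next let $\Delta'=\Delta(c(x'),y')$, $e=c(x')-t'$ and $\delta=\nabla P(c(x'))-y'$. Then

$$0\le e_i\le\tfrac12\langle h,A_ih\rangle+\tfrac16L_i\|h\|^3,$$

and $\Delta'\le\langle\delta,e\rangle$ by convexity. Apply Lemma 4.2 with $y'$ in place of $y$, and use $\sum_iy_i'A_i\preceq(1+6\eta)W$ and $\|\delta\|^2\le2\Delta'$. This gives

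$$\Delta'\le\frac\eta2\big[(3+6\eta)\|h\|_W^2+8\Delta'\big]+\frac{\xi\Theta}6\sqrt{2\Delta'}\,\|h\|^3.$$

The first term is at most $4\eta(E+\Delta')$. We have $\|h\|^3\le4r^2\sqrt{2E/\gamma}$, and Lemma 3.1(a) gives $\xi\Theta r^2\le\eta\sqrt\gamma$. So the second term is at most $\eta(E+\Delta')$. It follows that $\Delta'\le E/7$, and $E'\le E/20+E/7\le E/4$. □

### 4.2 Computation of the parameter Γ

Let $K=\lceil C_2J\rceil$, where $C_2$ is a large absolute constant chosen after $C_1$.

**Search procedure:**

(0) Set $\Gamma=2^K\gamma$, and let $(x,y)$ be the result of one $\Gamma$-step from $(\hat x,\hat y)$.

(1) If $\Gamma=\gamma$ or $\|x-\bar x\|_B>r$, output $\Gamma$ and $(x,y)$, and stop.

(2) Halve $\Gamma$, update $(x,y)$ by $K$ consecutive $\Gamma$-steps, and go to step 1.

**end**

*Proof of Proposition 3.3.* The step count and the alternative on the output are clear. We show that $(x,y)$ is $\Gamma$-accurate each time step 1 is reached.

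*Step 0.* By C.4 and Definition 3.2(a), $E/\Gamma\le2^{\mathcal O(J)}$ at the anchor, uniformly in $\Gamma$. Hence $\|h\|\le2^{\mathcal O(J)}$, and by C.1 we may take $\Theta_1=2^{\mathcal O(J)}$ in Lemma 4.1. Then $\|\varrho'\|^2/\Gamma\le2^{\mathcal O(J)}$ by (19), and $\Delta(c(x'),y')\le\Theta_1^2\|h\|^4/8\le2^{\mathcal O(J)}$ by (6). These bounds do not depend on $K$. The right side of (12) equals $2^K/(100N)$, so (12) holds when $C_2$ is large.

*Multipliers of accurate pairs.* Let $(x,y)$ be $\Gamma$-accurate, and let $\tilde u$ be as in Definition 3.2(b). Completing squares gives

$$-\langle\nabla_x\mathcal M(x,y),\tilde u-x\rangle\le\frac1{2\Gamma}\|\varrho\|_{B^{-1}}^2+\frac\Gamma2\|\tilde u-\bar x\|_B^2.$$

From (7) with $x'=\tilde u$ we then get

$$\Delta(c(\tilde u),y)\le4+\frac{\Gamma r^2}{50}+\frac92\Gamma N^{-7/4}\le13\,\Gamma N^{-7/4}.$$

By (8), $\|\nabla P(c(\tilde u))-y^*\|\le\sqrt8$. Together with (6), this gives

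$$\|y-y^*\|\le10\sqrt\Gamma\,N^{-7/8}. \tag{20}$$

*Step 2.* Let $\Gamma$ be the halved value. The starting pair is $2\Gamma$-accurate and satisfies $\|x-\bar x\|_B\le r$. Thus $\|\varrho_\Gamma\|_{B^{-1}}\le\frac75\Gamma r$ and $E\le2\Gamma r^2$.

Suppose that all earlier steps at this value of $\Gamma$ have divided $E$ by at least four. By (18), the total movement up to and including the current step is at most $4r$ in $x$ and at most $4r\sqrt\Gamma$ in $y$. So $\|x-\bar x\|\le5r$. By (20) for $2\Gamma$, every multiplier met so far, including $y'$, is within $20\sqrt\Gamma N^{-7/8}$ of $y^*$. For each of them, Lemma 3.1(a) gives

$$\ell(\cdot)\,r/\Gamma\le2\Lambda N^{-7/2}+30\xi\Theta N^{-27/8}\le\eta.$$

Hence Lemma 4.3 applies to the current step, and by induction to all $K$ steps.

At the end, $\Delta(c(x),y)\le2\cdot4^{-K}\Gamma r^2$. Applying (19) to the last step with $\Theta_1=\Theta$ gives $\|\varrho\|\le8\cdot4^{-K}(1+2\Theta)\Gamma r$. Since $\Theta\le2^J$, (12) holds when $C_2$ is large. □

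## 5 Application to convex programming

We return to (1) under O.1–O.3 and fix $d>0$. Until Corollary 5.5 we assume that $d\ge d_0$. Define

$$\Theta_0=\|\theta\|+\|L_g\|d+\frac{\bar\rho}{d^2},\qquad w_i=\theta_i+\frac{30\Theta_0L_i}{\|L_g\|}+\frac{\bar\rho}{\sqrt m\,d^2},\qquad M=\ell(y_0)+30\|L_g\|d+\|w\|.$$

The middle term of $w_i$ is omitted if $L_g=0$. We have $\bar\rho/d^2\le\|w\|\le31\Theta_0$. At points within $30d$ of $z_0$, we have $\|\nabla^2f_i(x)\|\le w_i$ and $\ell(y)+\|w\|\le M$.

Let $J=\lceil C_3\log_2(2+Q)\rceil$, where $C_3$ is a large absolute constant. In what follows, $\mu\ge\bar\rho/(2d)$ and $0<R\le2d$.

### 5.1 The centering procedure

Put

$$\epsilon=2^{-9},\qquad b_i=\frac{\mu w_i}{\|w\|^2},\qquad\kappa_i=\epsilon\mu R^2\frac{w_i^2}{\|w\|^2}.$$

**Definition 5.1.** A pair $(z,s)$ with $y,s\ge0$ is *$(\mu,R)$-centered* if

$$\|\mathcal R_\mu(z,s)\|\le\mu R,\qquad\langle y,s\rangle\le\mu R^2,\qquad(y_i+b_i)s_i\ge\kappa_i\quad\forall i.$$

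For such a pair, monotonicity gives $\mu\|z-z_\mu\|^2\le\mu R\|z-z_\mu\|+\mu R^2$. Hence

$$\|z-z_\mu\|\le2R,\qquad\|z-z_0\|\le2R+d. \tag{21}$$

We attach curves to a centered pair as follows. Let

$$Y_i=y_i+b_i,\qquad\bar s_i=\kappa_i/Y_i\le s_i,\qquad\tau_i=\epsilon\max\{\bar s_i/(2J),\,\mu Y_i\}.$$

Put $\varsigma_j=2^{-j}$ for $|j|\le9$, and $\varsigma_{9+l}=\epsilon(1-l/(2J))$ for $1\le l\le J$. Join the points $(\varsigma_j\bar s_i,2^jY_i)$, $-9\le j\le9+J$, by segments. Add an initial ray with constant second coordinate and a final ray with constant first coordinate. Let $\mathcal C_i$ be the image of this line under $(s',Y')\mapsto(s',[Y'-b_i]_+)$. It is a complementarity curve with $\mathcal O(J)$ pieces, and it contains $(\bar s_i,y_i)$.

**Lemma 5.2.** *Every $(s',y')\in\mathcal C_i$ satisfies*

$$(y'+b_i)s'\ge\kappa_i,\qquad y's'\le2\kappa_i+\epsilon(s_iy'+y_is'). \tag{22}$$

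*The associated penalty satisfies $P_i''\le(P_i'+b_i)/\tau_i$.*

*Proof.* All nodes and both rays lie in the convex set $\{s',Y'>0:\ s'Y'\ge\kappa_i\}$, and $y'+b_i\ge Y'$. This proves the first inequality. For the second, note that $y'\le\epsilon y_i$ on the initial ray, that $s'Y'\le\frac98\kappa_i$ between nodes $-9$ and $9$, and that $s'\le\epsilon s_i$ after node $9$.

Wherever $P_i''\ne0$, we have $P_i'+b_i=Y'$ and $1/P_i''=\mu+|ds'/dY'|$. Everywhere on the line, $\mu Y'\ge\epsilon\mu Y_i$. On each segment, $Y'|ds'/dY'|\ge\epsilon\bar s_i/(2J)$, because $\varsigma_j-\varsigma_{j+1}\ge\epsilon/(2J)$. On the final ray, $\mu Y'\ge2^J\mu Y_i\ge\bar s_i$, because

$$\frac{\bar s_i}{\mu Y_i}\le\frac{\kappa_i}{\mu b_i^2}=\epsilon\Big(\frac{R\|w\|}\mu\Big)^2\le2^J.$$

Thus $Y'/P_i''\ge\tau_i$ in every case. □

Let $\Phi$ be the function associated with these curves. Its *normalization at length $S$* has the data

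$$\frac{f(S\,\cdot)}{\mu S^2},\qquad\frac{c(S\,\cdot)}{\mu S},\qquad\frac{P(\mu S\,\cdot)}{\mu S^2}.$$

In the normalization, points and multipliers are divided by $S$. The vectors $w,b,\tau$ become $Sw/\mu$, $b/S$, $\tau/(\mu S)$. The constants $L_i$, $i\ge1$, become $S^2L_i/\mu$, and $\ell$ is multiplied by $S/\mu$. We take $z/S$ as the anchor and always use

$$\Theta=248(1+Q_1),\qquad\xi=\frac{Q_2}{1+Q_1},\qquad\Lambda=8Q_0+104Q_2. \tag{23}$$

**Centering procedure:**

(0) Given $\mu$, $R$ and $(z,s)$, form the curves $\mathcal C_i$. Set $u=x$ and $S=2R$.

(1) While $S>\min\{R,\mu/(64M)\}$, update $u$ by running the ABP framework on the normalization at length $S$, and then halve $S$.

(2) Output the result $(z',s')$ of one SQP step from $(u,\nabla P(c(u)))$.

**end**

**Proposition 5.3.** *If $(z,s)$ is $(\mu,R)$-centered, then*

$$\|\mathcal R_\mu(z',s')\|\le\mu R/8,\qquad\langle y',s'\rangle\le\mu R^2/64,\qquad(y_i'+b_i)s_i'\ge\kappa_i\quad\forall i. \tag{24}$$

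*In particular, $(z',s')$ is $(\mu,R/8)$-centered. If $R=2d$, it is also $(\mu/2,2d)$-centered.*

*Proof.* *Estimates at the anchor.* We have $y=\nabla P(\mu y-\bar s)$. Put $t=\mu y-s\le\mu y-\bar s$. Since $P$ is nondecreasing, $\Delta(t,y)\le\langle y,s\rangle\le\mu R^2$. Also $\|c(x)-t\|\le\mu R$ and $\|\nabla_x\mathcal M(x,y)\|\le\mu R$. By (6),

$$\Delta(c(x),y)\le\Delta(t,y)+\mu R\|\nabla P(t)-y\|+\tfrac12\mu R^2\le3\mu R^2.$$

Now (7) at $x^*$ gives

$$\Phi(x)-\Phi^*+\frac\mu2\|z-z^*\|^2\le3\mu R^2+\mu R\|z-z^*\|.$$

Hence $\|z-z^*\|\le4R$ and $\Phi(x)-\Phi^*\le4\mu R^2$.

Similarly, if $\Phi(\tilde x)\le\Phi^*+16\mu R^2$, then (7) at $\tilde x$ gives $\|\tilde x-x\|\le8R$ and $\sum_iy_iD_{c_i}(\tilde x,x)\le20\mu R^2$. Since $\langle b,w\rangle=\mu$, it follows that

$$\sum_iY_iD_{c_i}(\tilde x,x)\le(20+32)\mu R^2\le64\mu R^2. \tag{25}$$

*Conditions C.1–C.4.* In every run, $S\le2R$, and so $S/\mu\le8d^2/\bar\rho$.

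- By (21), points within $4S$ of $x^*$ are within $14R+d\le29d$ of $x_0$. Also $S\|w\|/\mu\le\Theta$ and $SL_i/w_i\le\|L_g\|d/\Theta_0=\xi$. This gives C.1.
- A maximum is at least the geometric mean, so $\tau_i^2\ge\epsilon^2\mu\kappa_i/(2J)$. Hence $\tau_i/(\mu S)\ge\zeta w_i/\|w\|$. With Lemma 5.2, this gives C.2.
- We have $w_i^2/(\|w\|^2\tau_i)\le2JY_i/(\epsilon^2\mu R^2)$, and normalization does not change the ratios $D_{c_i}/\tau_i$. By (25), the sum in C.3 is at most $128J\zeta^2/\epsilon^2\le1$.
- We have $\|y^*-y_0\|\le6R+d\le13d$, which gives the bound by $\Lambda$. Since $R/S\le1+64MR/\mu=\mathcal O(1+Q)$, the numbers listed in C.4 are $\mathcal O((1+Q)^2)$. They are at most $2^J$ when $C_3$ is large.

By Theorem 3.5, step 1 maintains $\Phi(u)-\Phi^*\le\mu S^2$.

*The output.* By (8), step 2 starts within $\sqrt2S$ of $z^*$. Lemma 2.2 gives $\|\mathcal R_\mu(z',s')\|\le8MS^2\le\mu R/8$. The last inequality in (24) follows from (22).

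Put $X=\langle s,y'\rangle+\langle s',y\rangle$. By the strong monotonicity of $F+\mu I$,

$$X-\langle y,s\rangle-\langle y',s'\rangle\le\frac{\|\mathcal R_\mu(z',s')-\mathcal R_\mu(z,s)\|^2}{4\mu}\le\mu R^2.$$

Summing the second inequality of (22) over $i$ then gives

$$\langle y',s'\rangle\le2\epsilon\mu R^2+\epsilon X\le4\epsilon\mu R^2+\epsilon\langle y',s'\rangle.$$

This completes the proof of (24), so $(z',s')$ is $(\mu,R/8)$-centered.

Finally let $R=2d$. By (21), $\|z'-z_0\|\le3d/2$. Hence $\|\mathcal R_{\mu/2}(z',s')\|\le\mu d/4+3\mu d/4=(\mu/2)R$. Halving $\mu$ halves both $b_i$ and $\kappa_i$, so the other two conditions of Definition 5.1 hold as well. □

### 5.2 The accelerated regularized SQP method

**Accelerated regularized SQP (ar-SQP) method:**

(0) Let $\mu$ be the least number $2^k\bar\rho/(2d)$, $k\ge0$, with $\mu\ge4Md$, and set $R=2d$. Obtain $(z,s)$ by one SQP step from $z_0$ with the standard curves. Increase each $s_i$ by $\kappa_i/(y_i+b_i)$.

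(1) While $\mu>\bar\rho/(2d)$, update $(z,s)$ by the centering procedure and then halve $\mu$.

(2) While $R>\mu/(8M)$, update $(z,s)$ by the centering procedure and then divide $R$ by $8$.

(3) Output the result $(z',s')$ of one SQP step from $z$ with the standard curves.

**end**

Two features of the method hold for every $d>0$, even if $d<d_0$. First, its output satisfies $y',s'\ge0$ and $\langle y',s'\rangle=0$, so one oracle call tests Definition 2.1. Second, all subproblems are well defined and every loop has a length bounded in advance. For this purpose, Proposition A.1 is always run with the distance bounds listed in the proof of Theorem 3.5.

**Theorem 5.4.** *Assume O.1–O.3, and define $Q_0,Q_1,Q_2,Q$ by (2). The ar-SQP method uses*

$$\mathcal O\Big(\big[1+Q_0^{2/7}+Q_1^{1/4}+(Q_1^3Q_2)^{2/27}\big]\log^5(2+Q)\Big) \tag{26}$$

*calls of the Lagrangian oracle and subproblems. If $d\ge d_0$, it outputs a $\bar\rho$-KKT pair.*

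*Proof.* Let $d\ge d_0$. By Lemma 2.2, the SQP step in step 0 leaves a residual of at most $4Md^2\le\mu d$. The change in $s$ has norm at most $\|(\kappa_i/b_i)_i\|=\epsilon R^2\|w\|\le\mu d$. After this change, $\langle y,s\rangle\le\sum_i\kappa_i\le\mu R^2$ and $(y_i+b_i)s_i\ge\kappa_i$. So the pair is $(\mu,R)$-centered, and by Proposition 5.3 it stays so through steps 1 and 2.

In step 3, $\mu=\bar\rho/(2d)$ and $R\le\mu/(8M)\le d/16$. By (21) and Lemma 2.2,

$$\|F(z')-(0,s')\|\le16MR^2+\mu(d+2R)\le\mu(d+4R)\le\bar\rho.$$

For any $d>0$, there are $\mathcal O(J)$ calls of the centering procedure, each with $\mathcal O(J)$ runs of the ABP framework. The total cost is therefore $\mathcal O(NJ^4)$. Since $Q_2\le Q_1$, we have $\xi\Theta^4=\mathcal O(1+Q_1^3Q_2)$ and $Q_2^{2/7}\le1+(Q_1^3Q_2)^{2/27}$. Substituting (23) into (10) gives (26). □

**Corollary 5.5.** *Assume O.1–O.3, with the known constants not all zero. Without knowledge of $d_0$, a $\bar\rho$-KKT pair can be found within the bound (3), evaluated at $d=d_0$. If the constraints are quadratic, so that $L_g=0$ may be used, the bound is*

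$$\tilde{\mathcal O}\Big(1+\big(L_0d_0^2/\bar\rho\big)^{2/7}+\big(\|\theta\|d_0^2/\bar\rho\big)^{1/4}\Big).$$

*Proof.* Start with the value of $d$ for which $Q=1$. Run the ar-SQP method, and double $d$ until the output passes the test in Definition 2.1. This happens at the latest when $d\ge d_0$. If the first value is already at least $d_0$, the cost is $\mathcal O(1)$. Otherwise there are $\mathcal O(\log(2+Q))$ runs, with $Q$ evaluated at $d_0$, and each has $d\le2d_0$. □

## 6 Lower complexity bounds

A *deterministic method with $N$ calls* receives $n$, $m$, $z_0=0$, a bound $d\ge d_0$ and the constants in O.3. It chooses each query $(x_t,y_t)$, $t=1,\dots,N$, and its output $(x_{N+1},y_{N+1})$ as arbitrary functions of the earlier answers. Symbols introduced in this section are local to it.

**Theorem 6.1.** *Let $N\ge1$, $T=N+1$, $n=2T$ and $d>0$.*

*(a) Let $\bar\theta>0$ and $0\le\bar L\le\bar\theta/d$. There are $m=\mathcal O(T^4)$ and vectors $\theta,L_g$ with $\|\theta\|=\bar\theta$ and $\|L_g\|=\bar L$ that have the following property. For every deterministic method with $N$ calls, some instance with these constants, with $f_0=0$ and $d_0\le d$, satisfies*

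$$\|[g(x_T)]_+\|\ge\frac{\bar\theta d^2}{640}\max\Big\{T^{-4},\ (\bar Ld/\bar\theta)^{1/4}\,T^{-27/8}\Big\}. \tag{27}$$

*(b) Let $L_0>0$. For every deterministic method with $N$ calls, some instance with this constant, with $g=0$ and $d_0\le d$, satisfies $\|\nabla f_0(x_T)\|\ge L_0d^2/(12T^{7/2})$.*

*Proof.* In both parts we build an orthonormal basis $e_1,u_1,\dots,e_T,u_T$ while the method runs. When $x_t$ is announced, we choose $e_t$ so that $x_t$ lies in the span of $e_1,u_1,\dots,u_{t-1},e_t$. We then choose $u_t$. Thus

$$\langle u_j,x_t\rangle=0\quad(j\ge t),\qquad\langle e_j,x_t\rangle=0\quad(j>t). \tag{28}$$

Put $\delta=d/\sqrt T$ and $x^*=\delta\sum_ju_j$, so that $\|x^*\|=d$. For $j\le N$, let $a_j=u_j-u_{j+1}$ and $\bar a_j=u_j+u_{j+1}$. Both $\sum_ja_ja_j^T$ and $\sum_j\bar a_j\bar a_j^T$ have norm at most $4$.

(a) *The instance.* Set

$$\phi=\max\Big\{\frac1{32T^3},\ \frac{(\bar Ld/\bar\theta)^{1/2}}{8T^{7/4}}\Big\},\qquad k=\lceil2T/\phi\rceil,\qquad m=k+1,\qquad H=2\phi\bar\theta/\bar L\in(0,\infty].$$

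Let $\theta_i=\bar\theta/\sqrt k$ and $L_i=\bar L/\sqrt k$ for $i\le k$, and let $\theta_m=L_m=0$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=[1-|t|/(2H)]_+$. Then $0\le\varphi(t)\le\min\{t^2/2,H|t|\}$. Put

$$\Psi(x)=\sum_{j=1}^N\varphi(\langle\bar a_j,x\rangle)+2\varphi(\langle u_T,x\rangle)+4\sum_{j=1}^T\varphi(\langle e_j,x\rangle).$$

After query $j$, choose a vertex $\pi^j$ of the polytope

$$\Big\{\pi\in[0,1]^k:\ \sum_{i\le k}\pi_i=\phi k,\quad\sum_{i\le k}(\pi_i-\phi)(y_t)_i=0\ \ \forall t\le j\Big\}.$$

The polytope contains $(\phi,\dots,\phi)$, so it is nonempty. A vertex has at most $T$ fractional entries. Hence at least $\phi k-T\ge\phi k/2$ entries of $\pi^j$ equal $1$. The constraints are

$$f_i(x)=\frac{\bar\theta}{5\sqrt k}\Big[\frac12\sum_{j=1}^N\pi_i^j\langle a_j,x\rangle^2+\phi\big(\Psi(x)-\Psi(x^*)\big)\Big]\quad(i\le k),$$

$$f_m(x)=\bar\theta d\,(\delta-\langle u_1,x\rangle).$$

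These functions are convex and vanish at $x^*$, so $(x^*,0)$ is a KKT pair. We have $\|\nabla^2\Psi\|\le6$ and $\phi\le1/8$, so $\|\nabla^2f_i\|\le\theta_i$. The Hessian of $\Psi$ is $(6/H)$-Lipschitz, so that of $f_i$ is $L_i$-Lipschitz.

*Consistency of the answers.* By (28), the values and gradients at $x_t$ involve only vectors already chosen. The constant $\Psi(x^*)=N\varphi(2\delta)+2\varphi(\delta)$ is fixed in advance.

In the Lagrangian Hessian, consider the terms that involve $a_j$ or $\bar a_j$ with $j\ge t$, the term $2\varphi(\langle u_T,x\rangle)$, and the terms that involve $e_j$ with $j>t$. By the choice of the $\pi^j$, their total is $\frac{\phi\bar\theta}{5\sqrt k}\sum_{i\le k}(y_t)_i$ times

$$\sum_{j\ge t}(a_ja_j^T+\bar a_j\bar a_j^T)+2u_Tu_T^T+4\sum_{j>t}e_je_j^T=2u_tu_t^T+4\Pi_t.$$

Here $\Pi_t$ is the projector onto the orthogonal complement of $e_1,u_1,\dots,e_t,u_t$. The remaining terms involve only vectors already chosen. So the answer to query $t$ does not depend on later choices.

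*Infeasibility of the output.* If $\langle u_1,x_T\rangle\le\delta/2$, then $f_m(x_T)\ge\bar\theta d^2/(2\sqrt T)$, and (27) holds. Otherwise, since $\langle u_T,x_T\rangle=0$, the numbers $q_j=\frac12\langle a_j,x_T\rangle^2$ satisfy $\sum_jq_j\ge\delta^2/(8T)$.

For either value in the definition of $\phi$,

$$o:=\phi\Psi(x^*)\le2\phi T\delta\min\{\delta,H\}\le\frac{\delta^2}{16T^2}.$$

Hence $\sum_j[q_j-o]_+\ge\delta^2/(16T)$, and so $\sum_j[q_j-o]_+^2\ge\delta^4/(256T^3)$. For every index set $\mathcal S$ we have $[\sum_{j\in\mathcal S}q_j-o]_+^2\ge\sum_{j\in\mathcal S}[q_j-o]_+^2$. Apply this to $\mathcal S=\{j:\pi_i^j=1\}$ and sum over $i$. We obtain

$$\|[g(x_T)]_+\|^2\ge\frac{\bar\theta^2}{25k}\cdot\frac{\phi k}2\cdot\frac{\delta^4}{256T^3}=\frac{\phi\,\bar\theta^2d^4}{12800\,T^5},$$

which implies (27).

(b) This is the standard chain argument (compare [1]). Let $t_0=\delta-\langle u_1,x\rangle$ and $t_j=\langle a_j,x\rangle$, and take $f_0=\frac{L_0}{36}\sum_{j=0}^N|t_j|^3$. Its Hessian is $L_0$-Lipschitz, and $x^*$ minimizes it. By (28), each answer involves only vectors already chosen.

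At $x_T$ we have $\sum_jt_j=\delta$, so some $t_j\ge\delta/T$. The derivative of $f_0$ along $u_{j+1}+\dots+u_T$ equals $-L_0t_j^2/12$. This direction has norm at most $\sqrt T$, which proves the claim. □

One may append a variable $x_{n+1}$ in part (a) and add $\theta_ix_{n+1}^2/2$ to each $f_i$. Then $\|\nabla^2f_i(x)\|=\theta_i$ for all $x$, and (27) still holds. The bound therefore also covers methods which, like re-SQP, are given these norms at every iterate.

**Corollary 6.2.** *Fix $d$, $L_0$, $\|\theta\|>0$ and $\|L_g\|\le\|\theta\|/d$, and let $z_0=0$. Suppose that a deterministic method finds a $\bar\rho$-KKT pair with $N\ge1$ calls on every instance with these parameters and $d_0\le d$, for all $n$ and $m$. Then*

$$N=\Omega\Big(Q_0^{2/7}+Q_1^{1/4}+(Q_1^3Q_2)^{2/27}\Big).$$

*In this range of parameters, (26) is thus optimal for deterministic methods up to its logarithmic factor. Taking $L_0=0$ and $\|L_g\|d=\|\theta\|$ gives $N=\Omega(Q^{8/27})$.*

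*Proof.* A $\bar\rho$-KKT pair satisfies $\|[g(x)]_+\|\le\bar\rho$. When $g=0$, it also satisfies $\|\nabla f_0(x)\|\le\bar\rho$. Apply Theorem 6.1 and use $Q_1\le2\|\theta\|d^2/\bar\rho$. □

## A Appendix

We use the following theorem of Nesterov [15]. Let $\chi$ be convex with $L$-Lipschitz Hessian and a minimizer $v^*$. Then $k$ steps of the accelerated cubic-regularized Newton method from $v_0$ give

$$\chi(v_k)-\chi(v^*)\le CL\|v_0-v^*\|^3/k^3,$$

where $C$ is an absolute constant. Each step uses $\mathcal O(1)$ evaluations of $\chi$ and its first two derivatives.

**Proposition A.1.** *Let $\chi$ be $1$-strongly convex with $L$-Lipschitz Hessian. Given $\delta>0$ and a point within a known distance $e$ of the minimizer, a $\delta$-minimizer can be computed in*

$$\mathcal O\big((1+Le)^{1/3}\log(2+Le+e/\delta)\big)$$

*steps. The number of steps depends only on $L$, $e$ and $\delta$.*

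*Proof.* By the quoted theorem and strong convexity, $\mathcal O((1+Le)^{1/3})$ steps halve the bound on the distance. Restart until this bound $e'$ is at most $\frac12\min\{\delta,1/L\}$, and then take one Newton step. The new point is within $Le'^2/2\le e'$ of the minimizer. The step therefore has length at most $2e'$, and the new gradient has norm at most $2Le'^2\le\delta$. If $L=0$, the Newton step alone suffices. □
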